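# How Much Overlap Does Efficient Estimation of Causal Survival Effects Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theorem of Pham et al. (2023) for a discrete-time counterfactual survival probability assumes that the inverse at-risk probability has a finite mean. When hazards approach zero or one, this is stronger than finiteness of the efficiency bound. We study when the assumption can be removed, for a fixed horizon and with treatment and follow-up probabilities that are positive but otherwise arbitrary. For hazards of Hölder smoothness $s$ on $[0,1]^d$, the answer changes at $s=d$, twice the Donsker threshold. If $s>d$, one estimator is efficient at every law whose efficiency bound is finite. If $s<d$ and there are at least two time points, no sublinear moment of the inverse at-risk probability suffices, even for root-$n$ consistency with a finite bound. When the bound is at most one and the hazards are at most one half, we also find the minimax rate, up to logarithms, for every bounded norm ball of hazards. For Hölder balls with $s<d$ it is $n^{-s/(s+d)}$.

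## 1 Introduction and Related Work

Studies of an intervention's effect on survival often follow some kinds of individuals poorly. They may seldom receive the treatment, leave the study early, or die before the time of interest. Bias corrections weight observations by the inverse of the probability $H_u(X)$ of being treated and at risk at time $u$ (Robins and Rotnitzky, 1992), so each of these mechanisms produces large weights.

Pham et al. (2023) address this difficulty with covariate balancing, building on Hirshberg and Wager (2021). They model the hazards and leave treatment and censoring unmodeled. Their efficiency theorem covers Hölder hazards of smoothness $s>d/2$ under the overlap condition
$$\mathbb E[1/H_u(X)]<\infty\qquad\text{for all }u\le t. \tag{O}$$
For a regression with noise variance bounded above and below, such a condition is equivalent to finiteness of the efficiency bound $V$, and there is nothing to improve. Survival data are different. An event indicator has almost no variance where the hazard is near zero or one, so $V$ can be finite when $1/H_u$ has no finite moment of any positive order. We ask whether (O) can be replaced by $V<\infty$.

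We give three results, all under the usual identification assumptions.

1. If the logarithm of the hazard model's uniform covering number is integrable, (O) can be replaced by $V<\infty$. This covers $s>d$ and the Gaussian kernel on a bounded set.
2. If $s<d$ and $t\ge2$, it cannot be replaced by $V<\infty$ together with $\mathbb E\,\Phi(1/H_u)<\infty$, for any $\Phi(y)=o(y)$. So (O) cannot be weakened as a moment condition anywhere in the range $d/2<s<d$.
3. For $t\ge2$, over laws with $V\le1$ and hazards at most $1/2$, the model's fat-shattering dimension determines the minimax risk up to logarithmic factors.

Work on weak overlap has mostly concerned infinite variance bounds, nonstandard inference, or extrapolation (Khan and Tamer, 2010; Armstrong and Kolesár, 2021; Mou et al., 2023; Dorn, 2025). In our problem the nonparametric bound is finite, and the question is whether it can be attained. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that finite bounds can be unattainable. Robins et al. (2009) gave smoothness lower bounds under strong overlap, which do not obstruct root-$n$ estimation once $s>d/2$. Mou, Wainwright and Bartlett (2022) used fat-shattering in lower bounds with a known propensity, and Gu et al. (2026) studied black-box models in which only the outcome regression can be learned. To our knowledge, the threshold $s=d$ and the rates below are new.

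Our weights use defensive forecasting (Vovk, Takemura and Shafer, 2005). Their properties are related to multicalibration (Hébert-Johnson et al., 2018), its use for importance weights (Gopalan et al., 2022b), and the principle that a calibrated predictor does well under many losses at once (Gopalan et al., 2022a). Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and, for causal effects, Zeng et al. (2024).

Section 2 fixes notation. Section 3 describes the estimator and states the theorems, and Section 4 gives examples. The appendices contain the construction and the proofs.

## 2 Preliminaries

### 2.1 Discrete survival data

We observe $n$ independent copies of $O=(X,A,\widetilde T,E)$. Here $X\in\mathcal X\subseteq\mathbb R^d$ is a covariate, $A$ is a binary treatment, $\widetilde T=\min(T,C)$ and $E=\mathbf 1(T\le C)$. The event time $T$ and censoring time $C$ are positive integers. Fix a treatment $a$ and a horizon $t$. For $u=1,\dots,t$, let
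$$R_u=\mathbf 1(A=a,\widetilde T\ge u),\qquad Y_u=\mathbf 1(A=a,\widetilde T=u,E=1).$$
The hazard is $\lambda_u(x)=P(Y_u=1\mid R_u=1,X=x)$. Write
$$S_u=\prod_{v\le u}(1-\lambda_v),\qquad Q_u=\prod_{u<v\le t}(1-\lambda_v),\qquad e_u(x)=P(A=a,C\ge u\mid X=x).$$
Empty products equal one, and $P_n$ denotes a sample average.

### 2.2 Causal parameter and efficiency bound

The parameter is $\psi=P(T(a)>t)$. Every law in this paper satisfies the identification assumptions of Pham et al.: consistency, no interference, no unmeasured confounding, conditionally independent censoring, and $e_t(X)>0$ almost surely. Then
$$\psi=\mathbb E S_t(X),\qquad H_u:=P(R_u=1\mid X)=e_uS_{u-1}.$$
The nonparametric efficient influence function and its variance are
$$\phi=S_t-\psi-\sum_{u\le t}\frac{Q_u}{e_u}(Y_u-R_u\lambda_u),\qquad V=\operatorname{Var}S_t+\sum_{u\le t}\mathbb E\frac{S_tQ_u\lambda_u}{e_u}.$$
For $f\ge0$, define
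$$W_u(f)=\mathbb E[S_{u-1}f/e_u],\qquad \sigma_u=\lambda_u(1-\lambda_u),\qquad m_u=\sigma_uQ_u .$$

**Proposition 1.** $W_u(m_u)\le V$ for every $u\le t$.

*Proof.* Telescoping gives $1=Q_u+\sum_{v>u}\lambda_vQ_v$, so $\lambda_u\le\sum_{v\ge u}\lambda_vQ_v$. Now use $S_{u-1}m_u=S_t\lambda_u$ and $e_v\le e_u$ for $v\ge u$. ∎

### 2.3 The hazard model

Let $\mathcal M$ be the unit ball of a norm $\|\cdot\|$ on a nonzero space of Borel functions, scaled so that $|f|\le1$ for $f\in\mathcal M$. For measurability, assume that $\mathcal M$ has a countable pointwise dense subset. A hazard has finite norm, or lies in $\mathcal M$, if it agrees with such a function almost everywhere on $\{S_{u-1}>0\}$. We take that function, clipped to $[0,1]$, as our version of $\lambda_u$.

Let $N(\varepsilon)$ be the covering number of $\mathcal M$ in the supremum norm. Let $\operatorname{fat}(\varepsilon)$ be the supremum of those $k$ for which there are $k$ points where members of $\mathcal M$ take every vector of values in $[-\varepsilon,\varepsilon]^k$.

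Our main example is the Hölder ball of order $s$ on $[0,1]^d$. Its members have bounded derivatives up to order $\lceil s\rceil-1$, and the top derivatives are Hölder with exponent $s-\lceil s\rceil+1$. It satisfies $\log N(\varepsilon)\lesssim\varepsilon^{-d/s}$ (Kolmogorov and Tikhomirov, 1959).

## 3 Approach

### 3.1 Estimating the weights

Given a hazard estimate $\hat\lambda$ and weights $\omega_{iu}$, let
$$\hat\psi=P_n\Big[\hat S_t-\sum_{u\le t}\omega_u\hat Q_u(Y_u-R_u\hat\lambda_u)\Big]. \tag{1}$$
This is the one-step form used by Pham et al. Put $h_u=\hat Q_u(\lambda_u-\hat\lambda_u)$. Telescoping $S_u\hat Q_u$ gives $\hat S_t-S_t=\sum_uS_{u-1}h_u$, and hence the exact decomposition
$$\hat\psi-P_nS_t=-\sum_uP_n\,\omega_u\hat Q_u(Y_u-R_u\lambda_u)-\sum_uP_n(\omega_uR_u-S_{u-1})h_u. \tag{2}$$
The first sum is noise and the second is imbalance.

Without (O), we cannot expect to balance the whole model at the root-$n$ rate. We aim instead to balance each nonnegative function $f$ with an error governed by its own value of $W_u(f)$, although we do not know $e_u$. We take
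$$\omega_{iu}=\frac1{\hat e_{iu}+\eta\,\kappa_u(X_i)}, \tag{3}$$
where $\eta>0$ and $\kappa_u\ge1$ regularize the inverse. The forecast $\hat e_{iu}$ uses the covariates and the outcomes of units $1,\dots,i-1$. It is chosen so that a fixed family of bets against the forecasts can never make an overall profit. Appendix A specifies $\hat e$, $\hat\lambda$ and $\kappa$.

### 3.2 Asymptotic efficiency

Our first condition is correct specification. No bound on the norms needs to be known.

**Assumption 1.** $\|\lambda_u\|<\infty$ for all $u\le t$.

The second takes the place of overlap. It is needed for the limit $N(0,V)$ to make sense.

**Assumption 2.** $V<\infty$.

The third is the usual entropy integral with the square root removed.

**Assumption 3.** $\int_0^1\log N(\varepsilon)\,d\varepsilon<\infty$.

It holds for Hölder balls with $s>d$. It also holds for Gaussian kernel balls on bounded sets, whose entropy is polylogarithmic (Zhou, 2002).

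**Theorem 1.** Suppose Assumption 3 holds. Construct (1) as in Appendix A, with $\eta=n^{-1/2}$ and an independent auxiliary sample of size $n$. At every law satisfying Assumptions 1 and 2,
$$\hat\psi-\psi=P_n\phi+o_p(n^{-1/2}),$$
and the sample variance of the summands in (1) converges in probability to $V$.

Wald intervals are therefore asymptotically valid when $V>0$. Exchanging the roles of two half-samples and averaging gives the same expansion without an auxiliary sample. The distribution of $X$ on $\mathcal X$ is unrestricted.

### 3.3 Lower bounds

An informal calculation locates the threshold. Suppose units are followed with probability about $p$. A bounded $V$ permits hazards of size $p$. The $np$ followed units cannot resolve features narrower than $(np)^{-1/d}$, and those features can have height $(np)^{-s/d}$. Censoring can therefore hide a bias of about $\min\{p,(np)^{-s/d}\}$. Its maximum over $p$ is $n^{-s/(s+d)}$, which exceeds $n^{-1/2}$ exactly when $s<d$.

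The next theorem shows that failure occurs at a single law, as the sample size grows.

**Theorem 2.** Let $t\ge2$, and let $\mathcal M$ be the Hölder ball with $0<s<d$. For every sequence of estimators $\hat\psi_n$, there are sample sizes $n_j\to\infty$ and a law $P$ such that
$$P\big(\sqrt{n_j}\,|\hat\psi_{n_j}-\psi|\ge j\big)\ge\tfrac14\qquad\text{for all }j .$$
Under $P$, treatment is assigned by a fair coin, $\lambda_u\in\mathcal M$, $\lambda_u\le1/2$ and $V<\infty$. Either one of the following may be required in addition.

- (a) $\mathbb E\,\Phi(1/H_u)<\infty$ for all $u$, where $\Phi\ge0$ is any given Borel function with $\Phi(y)/y\to0$ as $y\to\infty$.
- (b) $X$ is uniform on $[0,1]^d$ and $\mathbb EH_u^{-\alpha}<\infty$ for all $u$, for any given $0\le\alpha<1-s/d$.

In case (a), the estimators may also take a hazard estimate as input. Failure then occurs for some sequence of inputs with $\|\hat\lambda_u-\lambda_u\|_{L_2(P)}=o(n^{-1/4})$ and $\|\hat\lambda_u-\lambda_u\|\le1$.

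These last properties meet the two conditions that Pham et al. place on their hazard estimate.

We finally quantify the loss for a general model. Let $\mathcal R_n(\mathcal M)=\inf_{\hat\psi}\sup_P\mathbb E|\hat\psi-\psi|$, where the supremum is over laws with $\lambda_u\in\mathcal M$, $\lambda_u\le1/2$ and $V\le1$. A uniform statement needs some restriction like $\lambda_u\le1/2$: hazards identically zero and identically one both give $V=0$, and they cannot be distinguished if almost nobody is treated. Define
$$\eta_n=\inf\big\{\eta\ge n^{-1/2}:\ \varepsilon\operatorname{fat}(\varepsilon)\le n\eta^2\text{ for all }\varepsilon\ge\eta\big\}.$$

**Theorem 3.** Let $t\ge2$. For every $\mathcal M$ as in Section 2.3 and all large $n$,
$$\eta_n(\log n)^{-3}\lesssim\mathcal R_n(\mathcal M)\lesssim\eta_n(\log n)^{3/2}.$$
For the Hölder ball the following bounds hold, whether or not $X$ is known to be uniform.

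| Smoothness | Lower bound | Upper bound |
|---|---|---|
| $s>d$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $s=d$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |
| $s<d$ | $n^{-s/(s+d)}(\log n)^{-3}$ | $n^{-s/(s+d)}$ |

The implied constants depend only on $t$ and $\mathcal M$.

## 4 Examples

In the first two examples, $X$ is uniform on $[0,1]$, treatment is assigned by a fair coin, and $t=2$.

**Depletion of the risk set.** Let $\lambda_1(x)=1-x$ and $\lambda_2=1/2$, with no censoring. Then $H_2(x)=x/2$, so (O) fails in an uncensored randomized trial. Theorem 1 applies.

**Rare events with poor follow-up.** Let $\lambda_1=0$, $\lambda_2(x)=e^{-1/x}/2$ and $P(C\ge2\mid X=x)=e^{-1/x}$. Every positive moment of $1/H_2$ is infinite. However, $\lambda_2/e_2=1$, so $V<\infty$. The hazards are infinitely differentiable, and Theorem 1 applies.

**A Donsker model that needs overlap.** For $s=2$ and $d=3$, the Hölder ball meets the complexity condition of Pham et al. With $V\le1$ and hazards at most $1/2$ but no overlap condition, its minimax rate is $n^{-2/5}$ up to logarithms.

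## 5 Conclusion

For Hölder hazards with $s>d$, a finite efficiency bound is enough for efficient estimation at a fixed horizon. For $d/2<s<d$ and $t\ge2$, the first inverse moment in (O) cannot be replaced by a sublinear one. We have not settled efficiency at $s=d$, where our rate bounds differ by $\sqrt{\log n}$. Our estimator proves attainability and is not a practical algorithm, since it uses covering nets and fixed points. Finding a tractable kernel version remains open.

## A Description of the Estimator

### A.1 The hazard estimate

For each $j\ge1$, fix a finite Borel partition of $\mathcal X$ on whose cells every member of $\mathcal M$ oscillates by at most $4^{-j}$. One is obtained by discretizing the values of the functions in a finite uniform net. Keep the longest initial sequence of partitions with at most $n$ cells in total.

Given $u$ and $x$, let $j$ be the largest retained level whose cell containing $x$ holds at least $4^j\log n$ auxiliary units with $R_u=1$. Let $\bar\lambda_u(x)$ be the fraction of these units with $Y_u=1$, and put $\delta_u(x)=2^{1-j}$. If no level qualifies, put $\bar\lambda_u(x)=0$ and $\delta_u(x)=2$. Define
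$$\hat\lambda_u=\begin{cases}(\bar\lambda_u-\delta_u)_+&\text{if }\bar\lambda_u\le1/2,\\ \min(\bar\lambda_u+\delta_u,1)&\text{otherwise,}\end{cases}\qquad \kappa_u^2=1+\frac{\hat\lambda_u(1-\hat\lambda_u)}{\delta_u}.$$
For $n\ge3$ we have $\kappa_u^2\le1+\sqrt n$.

**Lemma A.1.** Under Assumptions 1 and 3, there are numbers $\bar\delta_n\to0$ such that the following hold with probability tending to one. Almost everywhere on $\{S_{u-1}>0\}$,
$$|\hat\lambda_u-\lambda_u|\le2\bar\delta_n,\qquad \sigma_u/\kappa_u^2\le2\bar\delta_n,\qquad \kappa_u|\hat\lambda_u-\lambda_u|\le8\min\big\{\sigma_u,(\sigma_u\bar\delta_n)^{1/2}\big\}.$$
For $0\le u\le t$, almost everywhere on $\{S_u>0\}$,
$$\hat Q_u\le5^tQ_u,\qquad |\hat Q_u-Q_u|\le2t\bar\delta_n .$$

### A.2 The forecasts

From here on, expectations involving the weights are conditional on the auxiliary sample. The construction takes as inputs a number $\eta>0$, bounded functions $\kappa_u\ge1$, and a class $\mathcal G$ of $[0,1]$-valued functions.

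**Nonnegative links.** Put $\varepsilon_j=3^{-j}$. For each $j\ge0$, choose an $\varepsilon_j$-net of $\mathcal G$ in the maximum norm on $X_1,\dots,X_n$. Let $N_j$ be deterministic nondecreasing bounds on the sizes of these nets. If $\tilde f_j$ is a net point nearest to $f\in\mathcal G$, set $\pi_jf=(\tilde f_j-2\varepsilon_j)_+$. On the sample,
$$(f-3\varepsilon_j)_+\le\pi_jf\le(f-\varepsilon_j)_+ . \tag{4}$$
Thus $\pi_0f=0$ and $\pi_jf$ increases to $f$. Let $\mathcal D_j$ be the set of links $\pi_jf-\pi_{j-1}f$. It has at most $N_j^2$ members, with values in $[0,9\varepsilon_j]$. Let $\mathcal D_0$ consist of the constant $9$.

**Bets.** Set $B_1=1$ and $B_{v+1}=R_v-Y_v$, so that $R_v\le B_v$. A forecast $p\in[0,1]^t$ predicts $R_v$ given $B_v=1$, for each $v$. For $q\in\{1,2\}$ and $v\le u\le t$, put
$$b_{iu}(p)=\frac{\eta\kappa_u(X_i)}{p_1\cdots p_u+\eta\kappa_u(X_i)},\qquad c_i^{quv}(p)=b_{iu}(p)^q\,p_{v+1}\cdots p_u .$$
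A bet is indexed by $(q,u,v)$, a sign, a number $\theta\in\{1/2,1/4,\dots\}$, a level $j\ge0$ and a link $\Delta\in\mathcal D_j$. Its stake on unit $i$ is
$$z_i(p)=\pm\theta\,c_i^{quv}(p)\,\Delta(X_i)/(9\varepsilon_j)\in[-1/2,1/2].$$
Its initial capital is $Z_0=\theta2^{-j}/(8t^2N_j^2)$. These capitals sum to at most one. When $B_{iv}=1$, the capital is multiplied by
$$\frac{e^{z_iR_{iv}}}{1-p_v+p_ve^{z_i}}=1+\frac{e^{z_i}-1}{1-p_v+p_ve^{z_i}}\,(R_{iv}-p_v). \tag{5}$$
Otherwise it is unchanged.

**Choice of forecast.** By (5), unit $i$ changes the total capital by $\sum_vB_{iv}F_v(p)(R_{iv}-p_v)$. Each $F_v$ is a uniformly convergent sum of continuous functions, and it is known before the unit's outcomes are read.

By Brouwer's theorem, the map $p\mapsto p+F(p)$, clipped to $[0,1]^t$, has a fixed point. Let $\hat p_i$ be the lexicographically smallest one. There $F_v>0$ forces $\hat p_{iv}=1$ and $F_v<0$ forces $\hat p_{iv}=0$, so the total capital cannot increase. We use $\hat e_{iu}=\hat p_{i1}\cdots\hat p_{iu}$ in (3).

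The weights are *predictable*: $\omega_{iu}$ depends only on the auxiliary sample, the covariates and the outcomes of earlier units.

**Guarantee.** Call $f$ *$(u,j_0)$-admissible* if

- $f\prod_{v\le w<u}(1-\lambda_w)\in\mathcal G$ for every $v\le u$, and
- $f\le\varepsilon_{j_0}$ almost everywhere on $\{S_{u-1}>0\}$.

For $0\le j_0<j_1\le\infty$, with $\varepsilon_\infty=0$, let
$$J=\sum_{j_0<j\le j_1}\varepsilon_j(j+\log N_j)+\varepsilon_{j_1}\big(1+n\eta\|\kappa_u\|_\infty\big).$$

**Lemma A.2.** If $f$ is $(u,j_0)$-admissible, then for every $\theta>0$,
$$\big(\mathbb EP_n\,\omega_u^2R_u\kappa_u^2f\big)^{1/2}\le(1+\theta)\,W_u(\kappa_u^2f)^{1/2}+K_\theta\Big(\frac J{n\eta^2}\Big)^{1/2}, \tag{6}$$
$$\mathbb E\big|P_n(\omega_uR_u-S_{u-1})\kappa_uf\big|\le K\Big(\eta\,W_u(\kappa_u^2f)+\frac J{n\eta}\Big). \tag{7}$$
Here $K$ depends only on $t$, and $K_\theta$ only on $t$ and $\theta$.

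### A.3 The class used in Theorem 1

Take a positive integer $\rho$ and a box $I\subset\mathbb R^d$ with rational endpoints. Let $l_1,\dots,l_t$ range over $\rho\mathcal M$, clipped to $[0,1]$, and let $m_u^l$ be $m_u$ computed from these hazards. Define $\mathcal G_{\rho,I}$ to consist of the functions $f\prod_{v\le w<u}(1-l_w)$, where $v\le u\le t$ and $f$ is one of
$$\{\hat Q_u(l_u-\hat\lambda_u)\}_\pm/\kappa_u,\qquad m_u^l/\kappa_u^2,\qquad \mathbf 1_I\,m_u^l/\kappa_u .$$
The subscript $\pm$ denotes the positive or negative part.

Each of these finitely many expressions is $(t+1)$-Lipschitz in $l$ for the supremum norm. So $\mathcal G_{\rho,I}$ has a deterministic covering bound $N_{\rho,I}(\varepsilon)$ with an integrable logarithm. Choose constants $c_{\rho,I}\in(0,1]$ such that
$$\sum_{\rho,I}c_{\rho,I}\int_0^1\log\{1+N_{\rho,I}(\varepsilon)\}\,d\varepsilon<\infty,$$
and set $\mathcal G=\bigcup c_{\rho,I}\mathcal G_{\rho,I}$. Its covering number is at most $\prod_{c_{\rho,I}>\varepsilon}\{1+N_{\rho,I}(\varepsilon/c_{\rho,I})\}$, whose logarithm is integrable. We can therefore take $N_j$ independent of $n$ with
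$$\sum_j\varepsilon_j(j+\log N_j)<\infty. \tag{8}$$

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

Condition on an auxiliary sample satisfying Lemma A.1. All bounds below are uniform over such samples. We use Lemma A.2 with $j_1=\infty$ and $n\eta^2=1$. By Assumption 1, each function to which we apply it is admissible after multiplication by a fixed positive constant. This affects only the constants in front of $J$. By (8), $J$ is bounded, and $J\to0$ whenever we can let $j_0\to\infty$.

**Step 1: the imbalance.** Take $f=(h_u)_\pm/\kappa_u$. On $\{S_{u-1}>0\}$ it is at most $2\bar\delta_n$, so $J\to0$. Where $\sigma_u=0$ on this set, $h_u=0$. Elsewhere on it, $S_u>0$ and $\hat Q_u\le5^tQ_u$. Hence
$$W_u(\kappa_u|h_u|)\le8\cdot5^t\;\mathbb E\Big[\frac{S_{u-1}Q_u}{e_u}\min\{\sigma_u,(\sigma_u\bar\delta_n)^{1/2}\}\Big]\to0$$
by Proposition 1 and dominated convergence. Since $h_u^2\le\kappa_u|h_u|$, (7) and (6) give
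$$\mathbb E|P_n(\omega_uR_u-S_{u-1})h_u|=o(n^{-1/2}),\qquad \mathbb EP_n\,\omega_u^2R_uh_u^2\to0. \tag{9}$$

**Step 2: the weights converge.** Write $\langle y,z\rangle=\mathbb EP_nR_um_u\,yz$, with seminorm $|\cdot|_*$. Let $\omega^*=1/e_u(X)$, so $|\omega^*|_*^2=W_u(m_u)\le V$.

Apply (6) to $f=m_u/\kappa_u^2$, which is at most $2\bar\delta_n$ on $\{S_{u-1}>0\}$. Letting $n\to\infty$ and then $\theta\to0$ gives $\limsup|\omega_u|_*\le|\omega^*|_*$.

Next apply (7) to $f=\mathbf 1_Im_u/\kappa_u$ with $j_0=0$. For each fixed rational box $I$,
$$|\langle\omega_u-\omega^*,\mathbf 1_I\rangle|\lesssim n^{-1/2}(\|\kappa_u\|_\infty V+1)\to0 .$$
Indicators of rational boxes span a dense subspace of $L_2(H_um_u\,dP_X)$, a space that contains $\omega^*$. As $|\omega_u|_*$ is bounded, it follows that $\langle\omega_u-\omega^*,\omega^*\rangle\to0$. Therefore
$$|\omega_u-\omega^*|_*^2=|\omega_u|_*^2-|\omega^*|_*^2-2\langle\omega_u-\omega^*,\omega^*\rangle\to0 .$$

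**Step 3: the noise.** Let $\xi_u=(\omega_u\hat Q_u-\omega^*Q_u)(Y_u-R_u\lambda_u)$. By predictability, these variables are martingale differences across units. Lemma A.1 gives
$$\mathbb EP_n\xi_u^2\le2\cdot5^t\,|\omega_u-\omega^*|_*^2+4t\,5^t\bar\delta_nW_u(m_u)\to0 .$$
Thus $P_n\xi_u=o_p(n^{-1/2})$. Together with (2) and (9), this proves the expansion.

A summand of (1) differs from $\psi+\phi$ by $\hat S_t-S_t-\sum_u(\xi_u+\omega_uR_uh_u)$. We have $|\hat S_t-S_t|=|\hat Q_0-Q_0|\le2t\bar\delta_n$. By Steps 1 and 3, the empirical mean square of the whole difference tends to zero. The law of large numbers for $\phi^2$ now gives consistency of the sample variance. ∎

### B.2 A family of hard laws

Assign treatment by a fair coin and give both arms the same distribution. Given $X$, let $C\in\{1,t\}$ and $T\in\{2,t+1\}$ be independent, with
$$P(C=t\mid X)=g(X)>0,\qquad P(T=2\mid X)=\lambda(X)\le1/2 .$$
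Then $\lambda_2=\lambda$ and the other hazards vanish. Moreover,
$$\psi=1-\mathbb E\lambda,\qquad V\le3\,\mathbb E[\lambda/g],\qquad H_1=1/2,\qquad g/4\le H_u\le g/2\quad(u\ge2).$$

A *block* consists of $k$ disjoint cells, each of covariate probability $\nu/k$, and a function $0\le\chi\le1$ with the same conditional mean $\beta>0$ in each cell. For an integer $D\ge2$, let
$$r=1-\frac1D,\qquad y(\vartheta)=\frac{1-2r\cos\vartheta+r^2}4\in[y_0,1],\qquad y_0=\frac1{4D^2}.$$
Fix $0<p\le1$ and $0<\mu\le1/2$. A *configuration* assigns to each cell an angle $\vartheta$ and a bit $\zeta$, and on that cell sets
$$g=p\,y(\vartheta),\qquad \lambda(x)=\mu\,\chi(x)\,\zeta\,y_0/y(\vartheta).$$
The law outside the block is held fixed. The block contributes at most $12D^2\nu\mu/p$ to the bound on $V$.

**Lemma B.1.** Suppose $k\ge10^4D^2$ and $k(np\nu/k)^D/D!\le1/10$. For every estimator, some configuration satisfies
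$$P\Big(|\hat\psi-\psi|\ge\frac{\beta\nu\mu}{32D}\Big)\ge\frac13 .$$

For Hölder models, the cells are cubes and $\chi$ is a fixed smooth bump rescaled to be supported inside each cell. A sum of such bumps with disjoint supports, heights $\mu_l$ and widths $w_l\le1$ has Hölder norm at most a constant times $\sup_l\mu_lw_l^{-s}$.

### B.3 Proof of Theorem 2

Fix disjoint closed cubes $\Gamma_0,\Gamma_1,\dots$ in $[0,1]^d$. We place block $j$ in $\Gamma_j$ and set $g=1$ and $\lambda=0$ off the blocks. The integer $D$ is the same for all blocks. Put
$$M_j=64Dj2^j/\beta,\qquad p_j=M_j/\sqrt{n_j},\qquad \nu_j\mu_j=2^{-j}p_j .$$
Then $V\le12D^2\sum_j2^{-j}<\infty$, and the separation in Lemma B.1 is $2j/\sqrt{n_j}$. Starting from $n_0=1$, we always take $n_j>n_{j-1}$ large enough that
$$p_j\le1,\qquad \nu_j\le2^{-j}/(20n_{j-1}). \tag{10}$$

**Step 1: parameters for (a).** Choose $D>d/(d-s)$. Spread mass $\nu_j$ uniformly over $\Gamma_j$, and put the remaining mass on $\Gamma_0$. Divide $\Gamma_j$ into $k_j$ equal cubes. Set $\mu_j=c_jk_j^{-s/d}$, where $c_j>0$ is small enough to keep the total Hölder norm at most one.

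The quantity $n_jp_j\nu_j=2^{-j}M_j^2/\mu_j$ does not involve $n_j$. For fixed $j$,
$$k_j(n_jp_j\nu_j/k_j)^D\asymp k_j^{\,1-D(1-s/d)}\to0\qquad\text{as }k_j\to\infty .$$
Choose $k_j$ so that Lemma B.1 applies and $\mu_j\le1/M_j$.

Now $\nu_j/p_j$ is fixed, and on the block $p_jy_0/4\le H_u\le p_j$ for $u\ge2$. Since $\Phi(y)=o(y)$, a sufficiently large $n_j$ ensures both (10) and $\nu_j\Phi(1/H_u)\le2^{-j}$ on the block. This gives the moment condition.

**Step 2: parameters for (b).** Let $X$ be uniform, and fix $\alpha<\alpha'<1-s/d$. Let block $j$ fill a subcube of $\Gamma_j$ of volume $\nu_j=p_j^{\alpha'}$, so that $\mu_j=2^{-j}p_j^{1-\alpha'}$. Let $k_j$ be the largest $d$th power not exceeding $c\,\nu_j\mu_j^{-d/s}$. A small constant $c$ enforces the Hölder bound. For fixed $j$, as $n_j\to\infty$,
$$k_j\asymp p_j^{-\{(1-\alpha')d/s-\alpha'\}},\qquad n_jp_j\nu_j\asymp p_j^{-(1-\alpha')}.$$
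The exponent in braces exceeds $1-\alpha'$. So for a sufficiently large fixed $D$, Lemma B.1 applies once $n_j$ is large. For $u\ge2$ the block contributes $O(p_j^{\alpha'-\alpha})$ to $\mathbb EH_u^{-\alpha}$, which we can make at most $2^{-j}$.

**Step 3: one fixed law.** Let $P_j$ be the law with only the first $j$ blocks installed. Having fixed the earlier configurations, use Lemma B.1 to choose configuration $j$ so that
$$P_j\big(\sqrt{n_j}\,|\hat\psi_{n_j}-\psi(P_j)|\ge2j\big)\ge1/3 .$$
Let $P$ contain all the blocks. By (10), the laws of $(X,A,T,C)$ under $P$ and $P_j$ differ in total variation by at most $\sum_{l>j}\nu_l\le1/(20n_j)$. Hence their $n_j$-sample laws differ by at most $1/20$, and their parameters by at most $1/(20n_j)$. The stated failure probability follows.

For the last assertion, supply the hazard of $P_{j-1}$ as the input whenever $n_{j-1}<n\le n_j$. It is fixed before configuration $j$ is chosen, so Step 3 is unchanged. Its error has Hölder norm at most one. Its squared $L_2(P)$ error is at most
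$$\sum_{l\ge j}\nu_l\mu_l^2\le\sum_{l\ge j}2^{-l}n_l^{-1/2}\le2^{1-j}n^{-1/2}.\qquad∎$$

### B.4 Proof of Theorem 3

**Step 1: a general upper bound.** Use (1) with $\hat\lambda=0$ and $\kappa_u=1$. Let $\mathcal G$ consist of the functions $l_u\prod_{v\le w<u}(1-l_w)$, where the $l_w$ are clipped members of $\mathcal M$. Then $h_u=\lambda_u$ is $(u,0)$-admissible. Since the hazards are at most $1/2$, Proposition 1 gives $W_u(\lambda_u)\le2^t$.

Take $n^{-1/2}\le\eta<1$, and let $j_1$ be the first level with $\varepsilon_{j_1}\le\eta$. Suppose that
$$\sum_{1\le j\le j_1}\varepsilon_j\log N_j\lesssim n\eta^2. \tag{11}$$
Then $J\lesssim n\eta^2$. By (7), the imbalance in (2) has mean absolute value $O(\eta)$. By predictability and (6), the noise has second moment $O(1/n)$. The same holds for $P_nS_t-\psi$. Thus the risk is $O(\eta)$.

**Step 2: choosing $\eta$.** For a Hölder ball, the left side of (11) is at most of order $1$, $\log(1/\eta)$ or $\eta^{1-d/s}$, according as $s>d$, $s=d$ or $s<d$. This gives the upper bounds in the table.

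For general $\mathcal M$, our $\operatorname{fat}$ equals the usual fat-shattering dimension. Indeed, suppose $f_\tau$ realizes the sign pattern $\tau$ with margin $\varepsilon$ around some levels. Then $(f_\tau-f_{-\tau})/2\in\mathcal M$ realizes it around zero. By separation, the convex hull of the resulting vectors contains $[-\varepsilon,\varepsilon]^k$.

The covering bound of Alon et al. (1997) implies that, for an absolute constant $K$ and any $n$ points, $\mathcal M$ has an $\varepsilon$-net in the maximum norm of log-size at most $K\{1+\operatorname{fat}(\varepsilon/K)\}\log^2(en/\varepsilon)$. Take $\eta=\eta_n(\log n)^{3/2}$. If $\eta\ge1$ the claim is trivial. Otherwise, for large $n$ and $j\le j_1$, we have $\varepsilon_j/(Kt)\ge2\eta_n$. The definition of $\eta_n$ then gives $\varepsilon_j\log N_j\lesssim n\eta_n^2\log^2n$. There are $O(\log n)$ levels, so (11) holds.

**Step 3: lower bounds.** A bound of order $n^{-1/2}$ follows from the usual two-point Bernoulli argument with $g=1$. For general $\mathcal M$, put $X$ at a point where some member is nonzero. For the Hölder ball, use uniform $X$ and constant $\lambda$.

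For the general bound it remains to treat $\eta:=\eta_n/2\ge n^{-1/2}\log^2n$. There is then an $\varepsilon\in[\eta,1]$ with $\varepsilon\operatorname{fat}(\varepsilon)>n\eta^2$. Put $k=\lfloor n\eta^2/\varepsilon\rfloor$, and take $k+1$ points on which $\mathcal M$ realizes $[-\varepsilon,\varepsilon]^{k+1}$. Use $k$ of them as cells, with
$$\chi=1,\qquad D=\lceil\log n\rceil,\qquad p=\eta,\qquad \nu=\eta/\varepsilon,\qquad \mu=\varepsilon/(12D^2).$$
Put the remaining mass on the last point, with $g=1$ and $\lambda=0$. Every configuration has $\lambda\in\mathcal M$ and $V\le1$. Also $\log^4n-1\le k\le n$ and $np\nu/k\le2$. So Lemma B.1 applies for large $n$, with separation $\eta/(384D^3)$.

For the Hölder ball with $s<d$ and uniform $X$, take $p=n^{-s/(s+d)}$, $\nu=1$, $\mu=p/(12D^2)$ and the same $D$. Divide $[0,1]^d$ into $k=\lceil(np)^{1/d}\rceil^d$ cubes. Then $V\le1$, and $\mu k^{s/d}\to0$ gives $\lambda\in\mathcal M$ for large $n$. Lemma B.1 gives separation of order $p/D^3$. ∎

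## C Lemma Proofs

**Proof of Lemma A.1.** Condition on the auxiliary covariates and the indicators $R_u$. By Hoeffding's inequality, the event frequency in a qualifying cell of level $j$ is within $2^{-j}$ of its conditional mean, except with probability $2n^{-2}$. A union bound covers all cells and all $u$.

Fix a level $j_*$. With probability tending to one, every cell of this level with positive at-risk probability qualifies. On the other cells, $S_{u-1}=0$ almost everywhere, because $e_u>0$. For $j\ge j_*$ with $j_*$ large, $\lambda_u$ oscillates on a cell by at most $\|\lambda_u\|4^{-j}\le2^{-j}$. Letting $j_*$ grow slowly gives $\bar\delta_n\to0$ such that, with probability tending to one,
$$|\bar\lambda_u-\lambda_u|\le\delta_u\le\bar\delta_n\le1/4\qquad\text{a.e. on }\{S_{u-1}>0\}.$$

Drop the index $u$. If $\bar\lambda\le1/2$, then $0\le\hat\lambda\le\lambda\le3/4$. The other case is symmetric, so in both cases
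$$|\hat\lambda-\lambda|\le\min(2\delta,4\sigma).$$
In particular $|\hat\lambda(1-\hat\lambda)-\sigma|\le2\delta$. This yields $\sigma/\kappa^2\le2\delta$ and $\kappa^2\le3+\sigma/\delta$. Thus $\kappa|\hat\lambda-\lambda|$ is at most $8\sigma$ when $\sigma\le\delta$, and at most $4(\sigma\delta)^{1/2}$ otherwise.

We also have $1-\hat\lambda\le5(1-\lambda)$. Suppose $S_u>0$. If some later hazard equals one, then the estimate of the first such hazard equals one too, and $\hat Q_u=Q_u=0$. Otherwise the preceding bounds apply to every factor of $\hat Q_u$. Both cases give the last two claims. ∎

**Proof of Lemma A.2.** Fix $u$. Sums without an index run over units, and all stakes are evaluated at the chosen forecasts. Write $c_v^q=c^{quv}$ and $f_v=f\prod_{v\le w<u}(1-\lambda_w)$. Note that $(c_v^q)^2\le c_v^{2}$, where the superscript on the right is the index $q=2$. Define
$$U_v^q=\sum c_v^qR_vf_v,\qquad L_v^q=\sum c_v^q\,\hat p_vB_vf_v .$$
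Constants $K$ and $K_\theta$ may change from line to line.

*Step 1: calibration.* For $|z|\le1$, the logarithm of (5) is at least $z(R_v-p_v)-p_vz^2$. No bet's capital ever exceeds one, so every bet satisfies
$$\sum zB_v(R_v-\hat p_v)\le\sum z^2B_v\hat p_v+\log(1/Z_0).$$
Using both signs, for each $\Delta\in\mathcal D_j$ and dyadic $\theta\le1/2$ we get
$$\Big|\sum c_v^q\Delta B_v(R_v-\hat p_v)\Big|\le\theta\sum(c_v^q)^2\Delta B_v\hat p_v+\frac{9\varepsilon_j}\theta\log\frac1{Z_0}. \tag{12}$$

The constant link with $\theta=1/2$ gives $\sum c_v^1R_v\le\frac32\sum c_v^1\hat p_vB_v+K$. We also have
$$c_{v+1}^1\hat p_{v+1}B_{v+1}\le c_v^1R_v,\qquad c_1^1\hat p_1=b_u\hat e_u\le\eta\kappa_u .$$
Induction on $v$ therefore gives
$$\sum c_v^qB_v(R_v+\hat p_v)\le K(1+n\eta\|\kappa_u\|_\infty). \tag{13}$$

Almost surely, a unit with $B_v=1$ has $S_{v-1}>0$. If it also has $f_v>0$, then $S_{u-1}>0$, and so $f_v\le\varepsilon_{j_0}$. By (4), $\pi_{j_0}f_v$ vanishes on all units with $B_v=1$.

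Sum (12) over the links of $f_v$ with $j_0<j\le j_1$. These links are nonnegative and sum to at most $f_v$. The remainder lies in $[0,3\varepsilon_{j_1}]$ and is bounded using (13). We obtain
$$|U_v^q-L_v^q|\le\theta L_v^2+K_\theta J. \tag{14}$$

*Step 2: passing between times.* For $v<u$,
$$L_{v+1}^q-U_v^q=-\sum c_v^qf_{v+1}(Y_v-R_v\lambda_v).$$
By predictability this has mean zero. Its second moment is
$$\mathbb E\sum(c_v^q)^2(f_{v+1})^2R_v\lambda_v(1-\lambda_v)\le\varepsilon_{j_0}\mathbb EU_v^2\le3J\,\mathbb EU_v^2 .$$
Here we used that a nonzero term has $S_{u-1}>0$, and hence $f_{v+1}\le\varepsilon_{j_0}$. As in (14), the superscript on $U_v^2$ and $L_v^2$ is the index $q=2$.

Put $\Lambda=\mathbb EL_1^2=\mathbb E\sum b_u^2\hat e_uS_{u-1}f$. Use (14) with $q=2$ and $\theta=1/2$, together with $\mathbb EL_{v+1}^2=\mathbb EU_v^2$. By induction, all the $\mathbb EU_v^2$ and $\mathbb EL_v^2$ are at most $K(\Lambda+J)$.

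Now telescope from $U_u^q$ to $L_1^q$. The expected absolute difference is at most $K\theta(\Lambda+J)+K_\theta J+K\{J(\Lambda+J)\}^{1/2}$. Applying the arithmetic–geometric mean inequality and renaming $\theta$, we get for every $\theta>0$
$$\mathbb E\Big|\sum b_u^q(R_u-\hat e_uS_{u-1})f\Big|\le\theta\Lambda+K_\theta J. \tag{15}$$

*Step 3: comparison with the true weights.* Define the finite quantities
$$G=\mathbb EP_n\,\omega_u^2R_u\kappa_u^2f,\qquad \widehat W=\mathbb EP_n\,\omega_uS_{u-1}\kappa_u^2f,$$
and let $W=W_u(\kappa_u^2f)$. We may assume $W<\infty$.

Predictability lets us replace $R_u$ by $e_uS_{u-1}$ in $G$. The Cauchy–Schwarz inequality then gives $\widehat W\le(GW)^{1/2}$. Since $b_u=\eta\kappa_u\omega_u$ and $\omega_u\hat e_u\le1$, we also have $\Lambda\le n\eta^2\widehat W$. So (15) with $q=2$ yields
$$G\le(1+\theta)(GW)^{1/2}+K_\theta J/(n\eta^2).$$
Solving for $G^{1/2}$ proves (6). It also shows that $\widehat W\le K\{W+J/(n\eta^2)\}$.

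Finally, $1-\omega_u\hat e_u=\eta\kappa_u\omega_u$, so
$$(\omega_uR_u-S_{u-1})\kappa_uf=\eta^{-1}b_u(R_u-\hat e_uS_{u-1})f-\eta\,\omega_uS_{u-1}\kappa_u^2f .$$
By (15) with $q=1$ and $\theta=1$, the left side of (7) is at most $2\eta\widehat W+KJ/(n\eta)$. This proves (7). ∎

**Proof of Lemma B.1.** We compare two priors, indexed by a sign. Independently across cells, draw $\vartheta$ uniformly on $[0,2\pi]$, and set $\zeta=1$ with conditional probability $(1\pm\cos D\vartheta)/2$.

Generate follow-up on the block in two stages. First mark each unit independently with probability $p$. Then follow a marked unit with probability $y(\vartheta)$, and censor all unmarked units at time one. Revealing the marks can only help the estimator. The covariates, treatments and marks have the same law under both priors.

A marked unit at $x$ is censored, has an observed event, or survives under observation with respective probabilities
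$$1-y(\vartheta),\qquad \mu\chi(x)\zeta y_0,\qquad y(\vartheta)-\mu\chi(x)\zeta y_0 .$$
For fixed $\zeta$, the likelihood of fewer than $D$ marked units in a cell is thus a trigonometric polynomial of degree below $D$. It is orthogonal to $\cos D\vartheta$, so its expectation is the same under both priors. The two mixtures therefore agree unless some cell has at least $D$ marked units. Their total variation distance is at most $k\binom nD(p\nu/k)^D\le1/10$.

The parameter equals a constant minus $\beta\nu\mu$ times the average over cells of $\zeta y_0/y(\vartheta)$. The Fourier series of the Poisson kernel gives
$$\mathbb E\frac{y_0\cos D\vartheta}{y(\vartheta)}=\frac{r^D}{D^2(1-r^2)}\ge\frac1{8D}.$$
Put $\Delta=\beta\nu\mu/(32D)$. The prior means of $\psi$ then differ by at least $4\Delta$. Under either prior, Chebyshev's inequality puts $\psi$ within $\Delta$ of its mean, except with probability at most $256D^2/k<0.03$.

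Consider the test that chooses the prior whose mean is closer to $\hat\psi$. Its two error probabilities sum to at least $0.9$. It is correct whenever $|\hat\psi-\psi|<\Delta$ and $\psi$ is within $\Delta$ of its prior mean. So under one of the priors, $|\hat\psi-\psi|\ge\Delta$ has probability at least $(0.9-0.06)/2>1/3$. The same must hold for some configuration. ∎
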